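# Decidability and the Continuous Graphical Model: Junction Trees Are the Only Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** MAP inference in a continuous MRF is commonly relaxed to a linear program over distributions on clusters of variables, which must agree where the clusters overlap. If the clusters have a junction tree, the relaxation is always tight. We prove that for every other family of clusters, tightness is undecidable. This holds with the number of variables fixed, for polynomial potentials of bounded degree that depend on one rational parameter. Three variables on a triangle suffice. For pairwise models with piecewise polynomial potentials, tightness at every level of the Sherali–Adams hierarchy is undecidable on every graph of large enough treewidth. The main step is to show that no algorithm decides whether a bivariate polynomial $c$ satisfies the cyclic inequality $c(x_1,x_2)+\dots+c(x_T,x_1)\ge 0$ for all $T$.

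## 1 Introduction

MAP inference in a Markov Random Field (MRF) with continuous states is the problem

$$\min_{\mathbf x\in[0,1]^n} F(\mathbf x),\qquad F(\mathbf x)=\sum_\alpha f_\alpha(\mathbf x_\alpha), \tag{F}$$

where each clique $\alpha$ is a small set of variables. The standard convex approach optimizes over locally consistent probability distributions in place of $\mathbf x$. The resulting linear program (LP) is infinite dimensional. Fix and Agarwal [7] approximate its dual using $K$ polynomial pieces of degree $d$, and prove that the error is $O(1/(dK))$ for Lipschitz potentials. Bauermeister et al. [2] made this hierarchy practical through semidefinite programming.

These methods converge to the value of the LP. They solve (F) only if the LP is *tight*, meaning that its value is $\min F$. When it is not, one enforces consistency on larger clusters [18,19]. Sparse moment relaxations in polynomial optimization [14,22] are built the same way.

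Recognizing tightness is therefore a central question. It always holds if the clusters have a junction tree [14,20,21]. Otherwise it depends on the potentials. Wald and Globerson [23] relate it to convex decomposability, and submodularity is sufficient [2,17]. Ruozzi [17] gives a necessary and sufficient condition, but it ranges over all finite covers of the graph. For a fixed small graph with polynomial potentials of fixed degree, one might expect a finite test on the coefficients. Indeed, $\min F$ is then a semialgebraic function of them.

We show that no such test exists, on any structure other than a junction tree.

- For the local LP of [7], tightness is undecidable on every fixed factor graph that has a cycle (Theorem 2).
- For cluster relaxations, tightness is undecidable on every fixed family of clusters that has no junction tree (Theorem 3).
- For pairwise models, tightness at level $k\ge3$ of the Sherali–Adams hierarchy is undecidable on every graph with a $K_{k+1}$ minor or a $5k\times5k$ grid minor (Theorem 4).

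The potentials are polynomial in the first two results and piecewise polynomial in the third. In each case the whole model is fixed except for one rational number. On the same models, computing a given number of bits of the LP value is NP-hard.

The difficult case is a single cycle. There the LP describes a trajectory with one real state, and the trajectory may deviate from any intended rule at a small cost. Undecidability is known for piecewise affine maps and iterated function systems in the plane [6,12], and for piecewise nonlinear maps of the line [13]. Those results concern exact trajectories. We need a single polynomial cost, and a simulation that no approximate trajectory can exploit. Our trajectory writes a whole computation history into the digits of a small number. One squaring places each configuration next to its successor, and the trajectory then reads off the digits to check them. Its reward is smaller than the cost of corrupting any digit that matters.

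Several ingredients come from earlier work. Checking a history against a shifted copy of itself goes back to Hartmanis [8], and doing so arithmetically is familiar from Jones and Matiyasevich [10]. Atserias and Kolaitis [1] proved a P versus NP-complete dichotomy for the consistency of finite tables, and we use the same two obstructions to a junction tree. For finite label sets, Průša and Werner [15] showed that the local LP is as hard as general linear programming. Computable values with undecidable thresholds also occur for matrix products [4] and hidden Markov models [11].

Section 2 defines the relaxations. Section 3 builds a machine with one real register, and Section 4 turns it into a polynomial. Section 5 proves the dichotomy and Section 6 treats pairwise models. Section 7 discusses what remains open.

### 1.1 Preliminaries

We write $\langle f,\mu\rangle$ for the integral of $f$ against $\mu$, and $\mu|_\beta$ for a marginal. $\mathrm{OPT}(\cdot)$ is an optimal value. Piecewise polynomial functions are continuous, with rational coefficients and finitely many rational polytopes as pieces. A *one-parameter model* $F_\theta$ has such potentials, with coefficients that are rational polynomials in $\theta\in[0,\frac12]$. We abbreviate "recursively enumerable" to r.e.

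Fix a nondeterministic one-tape Turing machine $U$ with two properties.

1. The set of inputs that $U$ accepts is r.e.-complete.
2. There is a polynomial-time encoding of Boolean formulas as inputs, such that satisfiable formulas are accepted within polynomially many steps and unsatisfiable ones are not accepted.

The first input symbol can select between these two tasks. The tape is infinite to the left. A configuration is the tape content with the state inserted before the scanned cell, padded on the left by blanks. On input $z$ the initial configuration is a string of blanks followed by $q_0z$, and $q_0$ is not accepting.

Identify the tape symbols, the states and a separator # with the *letters* $1,\dots,h$, where $h\ge2$. Fix an odd base $B\ge100h^2$. A *digit* is an integer of absolute value less than $B/2$. If $\sigma_1\sigma_2\cdots$ is the word $q_0z\#$, put

$$\theta_z=\sum_j\sigma_jB^{-1-16(j-1)}\in(0,\tfrac12). \tag{1}$$

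## 2 The linear programming relaxations

The local LP of [7] has a probability distribution for each clique and each variable:

$$\min_\mu\ \sum_\alpha\langle f_\alpha,\mu_\alpha\rangle\quad\text{s.t. }\mu_\alpha|_i=\mu_i\ \text{ for } i\in\alpha. \tag{P-F}$$

Now let $\mathcal C$ be a family of subsets of the variables, called *clusters*, such that every variable and every clique lies in a cluster. The cluster relaxation has a probability distribution $\mu_C$ for each $C\in\mathcal C$:

$$\min_\mu\ \sum_\alpha\tilde{\mathbb E}f_\alpha\quad\text{s.t. }\mu_C|_{C\cap D}=\mu_D|_{C\cap D}\ \text{ for } C,D\in\mathcal C. \tag{P-$\mathcal C$}$$

Here $\tilde{\mathbb E}f=\langle f,\mu_C\rangle$ for any cluster $C$ containing the variables of $f$. The constraints make the choice of $C$ irrelevant. *Level $k$* of the Sherali–Adams hierarchy takes all sets of at most $k$ variables as clusters.

A *junction tree* is a tree on the clusters in which the clusters containing any given variable form a subtree. If one exists, consistent distributions glue to a joint distribution, so (P-$\mathcal C$) is always tight [14,20,21]. Likewise (P-F) is always tight if its factor graph is a forest.

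All our lower bounds have the following form.

**Definition.** A one-parameter model *tracks $U$* under a relaxation if there is a constant $C_0$ such that, for all but finitely many $z$, the following hold at $\theta=\theta_z$.

- (T1) $\min F_\theta=0$.
- (T2) If $U$ does not accept $z$, the relaxation has value $0$.
- (T3) If $U$ accepts $z$ within $\tau$ steps, the relaxation has value at most $-2^{-C_0(\tau+|z|)^2}$.

**Lemma 1.** *Suppose $F_\theta$ tracks $U$. Then the set of rational $\theta$ at which the relaxation is tight is co-r.e.-complete, and hence undecidable. Computing its value to within $2^{-r}$, given $\theta$ in binary and $r$ in unary, is NP-hard.*

*Proof.* Round every variable to a grid of spacing $1/K$. This preserves consistency and changes each objective by $O(1/K)$. So $\min F_\theta$ and the relaxed value are computable reals, and a strict inequality between them can be detected in finite time. Thus tightness is co-r.e. The hardness claims follow from (T1)–(T3) and the two properties of $U$, since $\theta_z$ is computable in polynomial time. ∎

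## 3 A machine with one real register

### 3.1 Computations as overlays

Let $W=w_1\cdots w_L$ be a word of letters, and put $w_j=0$ for $j\notin\{1,\dots,L\}$. For $s\ge1$, the *overlay* of $(W,s)$ is the sequence of columns $(w_j,w_{j-s})$ for $j=1,2,\dots$

**Lemma 2.** *There is a regular language $\mathcal H$ of column words, none beginning with $(0,0)$, such that for every input $z$:*

*(a) If $U$ accepts $z$ within $\tau$ steps, there is a pair $(W,s)$, with $W$ ending in $q_0z\#$ and $L+s=O((\tau+|z|)^2)$, whose first $L+1$ overlay columns form a word of $\mathcal H$.*

*(b) If $W$ ends in $q_0z\#$ and a prefix of the overlay of $(W,s)$ lies in $\mathcal H$, then $U$ accepts $z$ and the prefix has $L+1$ columns.*

*Proof.* Let $\mathcal H$ consist of the words

$$\begin{array}{cc|cc|c|cc|cc}\#&C_t&\#&C_{t-1}&\cdots&\#&C_0&\#&0\\ 0&0\cdots0&\#&D_t&\cdots&\#&D_1&\#&*\end{array}$$

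where $t\ge1$, the entry $*$ is arbitrary, and vertically aligned blocks have equal length. We require that all $C_i,D_i$ are configurations, that $C_t$ is accepting, that $C_0$ is initial for some input, and that $D_i$ is a successor of $C_{i-1}$. A finite automaton can check the successor relation on two aligned configurations, so $\mathcal H$ is regular.

For (a), pad the configurations of an accepting run to a common length $s-1$ and take $W=\#C_t\#\cdots\#C_0\#$.

For (b), the upper row must be $W0$. Hence $C_0$ is initial for the input $z$. The lower row is a shift of the upper row, and configurations contain no #. So $D_i=C_i$ for every $i$, and $C_0,\dots,C_t$ is an accepting run. ∎

### 3.2 Overlays by squaring

A *code* of $(W,s)$ is a number

$$u=\pm B^{-a}\pm B^{-b}+\sum_{j=1}^L\pm\, w_jB^{-p-16(j-1)}, \tag{2}$$

with arbitrary independent signs, where

$$a\ge1,\qquad b=a+2+16s<p,\qquad a\equiv1,\qquad p\equiv7.$$

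All congruences are modulo 16. Put

$$g(u)=u^2+u^3,\qquad \ell=\min(2p,3a).$$

The digits of $g(u)$ display the overlay up to position $\ell$. At that position a nonzero digit appears in a residue class that was empty until then. The cubic term ensures that $B^{-\ell}$ is at least of order $|u|^3$.

**Lemma 3.** *For every code $u$ there are integers $e_1,\dots,e_\ell$ with $|e_i|\le h^2$ such that*

$$\Big|g(u)-\sum_{i\le m}e_iB^{-i}\Big|\le\tfrac1{10}B^{-m}\qquad(0\le m\le\ell), \tag{3}$$

*and the following hold.*

*(a) $\ell\equiv3$ or $14$, and $e_\ell\ne0$. If $i<\ell$ and $i\equiv3$ or $14$, then $e_i=0$.*

*(b) Let $j\in\mathbb Z$ and $i=a+p+16(j-1)$, so that $i\equiv8$. If $1\le i<\ell-2$, then $|e_i|=2w_j$ and $|e_{i+2}|=2w_{j-s}$.*

*(c) If all signs in (2) are positive, then all $e_i\ge0$.*

*Proof.* Write (2) as $u=u_1+u_2+w$. The five expressions

$$u_1^2,\qquad 2u_1u_2,\qquad u_2^2,\qquad 2u_1w,\qquad 2u_2w$$

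are sums of integer multiples of powers $B^{-i}$, with $i\equiv2,4,6,8,10$ respectively. No position occurs twice, and every coefficient has absolute value at most $2h\le h^2$. The last two expressions give (b).

What remains of $g(u)$ is $w^2+u^3$. Both $B^pw$ and $B^au$ lie within $2hB^{-16}$ of their leading coefficients. Therefore

$$w^2=B^{-2p}(w_1^2+r),\qquad u^3=B^{-3a}(\pm1+r'),\qquad |r|,|r'|\le1/B.$$

Here $2p\equiv14$ and $3a\equiv3$. So $g(u)$ is a finite sum $\sum_ie_iB^{-i}$ with $|e_i|\le h^2$ that satisfies (a)–(c), plus an error of at most $2B^{-\ell-1}$. Truncating at $m\le\ell$ leaves an error of at most $B^{-m}\big(h^2/(B-1)+2/B\big)$, which gives (3). ∎

### 3.3 Writing and reading

We define two regular languages over the nonnegative digits. Neither depends on $z$.

The *writing language* $\mathcal W$ consists of the words $d_1\cdots d_N$ with $N\equiv6$ of the following shape. For some $a,b,p$ as in (2), with $p\le N+1$, we have $d_a=d_b=1$. Every position $i\equiv7$ with $p\le i\le N$ holds a letter, and all other positions hold $0$. By (1), for such a word every number

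$$\sum_{i\le N}\pm\, d_iB^{-i}\ \pm\ B^{-N}\theta_z \tag{4}$$

is a code of some $(W,s)$ with $W$ ending in $q_0z\#$. Conversely, every such code with positive signs has the form (4).

The *reading language* $\mathcal R$ consists of the words $d_1\cdots d_m$ with $m\equiv10$ such that $d_i=0$ whenever $i\equiv3$ or $14$, and

$$(d_8/2,\,d_{10}/2)\,(d_{24}/2,\,d_{26}/2)\cdots(d_{m-2}/2,\,d_m/2)\ \in\ (0,0)^*\,\mathcal H .$$

Let the *writer* be a nondeterministic finite automaton for the reversal of $\mathcal W$, and the *reader* one for $\mathcal R$. Choose each with one initial state, one accepting state and no empty transitions.

Our machine has the states of both automata and a further state, the *drain*. It has one real register. A *move* from state $q$ to state $q'$ is given by two polynomials $\varphi,\psi$. It may change the register from $u$ to $u'$ when

$$|\varphi(u)|=|\psi(u')|\le\tfrac12. \tag{5}$$

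The moves are as follows.

| Move | States | $\varphi(u)$ | $\psi(u')$ |
|---|---|---|---|
| write $d$ | each writer transition labelled $d$ | $u$ | $Bu'-d$ |
| square | accepting state of the writer to initial state of the reader | $g(u)$ | $u'$ |
| read $d$ | each reader transition labelled $d$ | $Bu-d$ | $u'$ |
| discard $d$, for each digit $d$ | accepting state of the reader, or the drain, to the drain | $Bu-d$ | $u'$ |

There is also a *reset*. It leads from the drain with register $0$ to the initial state of the writer with register $\theta$.

The sign ambiguity in (5) is what will let us describe moves by bounded algebraic curves. It is also the reason that codes have arbitrary signs.

**Lemma 4.** *Let $\theta=\theta_z$, and suppose $U$ accepts $z$ within $\tau$ steps. Then the machine has a closed run of length $O((\tau+|z|)^2)$ that squares exactly once, at a register value $u\ge2^{-O((\tau+|z|)^2)}$.*

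*Proof.* Take $(W,s)$ from Lemma 2(a), and set

$$a=32L+16s+17,\qquad p=a+6+16(L+s),\qquad m=a+p+16L+2.$$

Then $m<2p$ and $m<3a$, so $m<\ell$. Let $u\ge B^{-a}$ be the code with positive signs.

Starting from $\theta_z$, the writer produces $u$ by (4), and the squaring move produces $g(u)$. By Lemma 3, $e_1\cdots e_m\in\mathcal R$, and (3) shows that reading these digits respects (5). The register now lies in $[-\frac12,\frac12]$ and is an integer multiple of $B^{-3(p+16L)}$. Repeatedly discarding the digit nearest to $B$ times the register brings it to $0$ in $O(L+s)$ moves. The reset closes the run. ∎

## 4 Cyclic polynomial inequalities

The states, the moves in the table, and one extra symbol $o$ are called *sites*. Identify the sites with distinct multiples of 10. State $q$ with register $u$ is represented by the real number $q+u$.

We define polynomials called *gates*, each leading from one site to another. A move $M$ from $q$ to $q'$ has two gates,

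$$\varphi(x-q)^2+(y-M)^2-\tfrac14\qquad\text{and}\qquad(x-M)^2+\psi(y-q')^2-\tfrac14 . \tag{6}$$

The first leads from $q$ to $M$, and the second from $M$ to $q'$. Two consecutive steps can make both vanish exactly when (5) holds. The reset, from the drain $q$ to the initial state $q'$ of the writer, has the gate $(x-q)^2+(y-q'-\theta)^2$. Finally there is an idle gate $(x-o)^2+(y-o)^2$.

Call a gate $P$ *active* at $(x,y)$ if $|P(x,y)|\le\frac14$. Each $\varphi$ and $\psi$ in the table exceeds $1$ in absolute value outside $[-2,2]$. So if a gate is active, then $x$ and $y$ are within distance 2 of its two sites. Different gates have different ordered pairs of sites. Hence at most one gate is active at any point.

Let $P_0$ be the first gate of the squaring move, and let $q_1$ be the state it leaves. Let $Q$ be the product of all other gates. Our polynomial is

$$c_\theta(x,y)=Q(x,y)^2\,\Big(P_0(x,y)^2-\varepsilon\,(x-q_1)^{12}\Big). \tag{7}$$

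To choose $\varepsilon$, let $N_0$ be the number of gates and put $\kappa=16^{-N_0}$. Let $\kappa'$ bound $Q^2$ on the compact set where $P_0$ is active and $\theta\in[0,\frac12]$. Fix a rational number

$$0<\varepsilon\le\min\Big(2^{-17},\ \frac{\kappa}{3\cdot10^{18}\,\kappa'}\Big). \tag{8}$$

Write $u=x-q_1$, and let $\delta(x,y)$ be the smallest absolute value of a gate at $(x,y)$. We claim that on all of $\mathbb R^2$,

$$c_\theta(x,y)\ \ge\ \kappa\,\delta(x,y)^2-\varepsilon\kappa'u^{12}\cdot[P_0\text{ is active}]. \tag{9}$$

All gates but the smallest exceed $\frac14$ in absolute value, so $Q^2P_0^2\ge16\kappa\delta^2$. This gives (9) when $P_0$ is active. When it is not, we have $u^{12}\le2^{16}P_0^2$. For $|u|\le2$ this follows from $|P_0|>\frac14$, and for $|u|\ge2$ from $P_0\ge u^6/8$. Then $c_\theta\ge\frac12Q^2P_0^2$, and (9) follows again.

A *cyclic sequence of length $T$* is a $T$-periodic real sequence $(x_t)_{t\in\mathbb Z}$. Its *cost* is $\sum_{t=1}^Tc_\theta(x_t,x_{t+1})$. Put $\delta_t=\delta(x_t,x_{t+1})$ and $u_t=x_t-q_1$. A time $t$ is a *visit* if $P_0$ is active at $(x_t,x_{t+1})$. The *window* of a visit is the closed interval of times from the preceding visit to the following one.

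The next lemma says that an approximate run cannot fake a computation. Its proof is in Appendix A.

**Lemma 5.** *Let $\theta=\theta_z$. Suppose a cyclic sequence of length $T$ has a visit $t$ with $u_t\ne0$ such that $\delta_{t'}\le10^{-9}u_t^6$ for every $t'$ in its window. Then $U$ accepts $z$ and $T>|z|$.*

**Theorem 1.** *There are a polynomial $c_\theta(x,y)\in\mathbb Q[x,y,\theta]$ and a point $o\in[0,1]$ with $c_\theta(o,o)=0$, such that the following hold at $\theta=\theta_z$.*

*(a) If $U$ accepts $z$ within $\tau$ steps, some cyclic sequence in $[0,1]$ has mean cost at most $-2^{-O((\tau+|z|)^2)}$.*

*(b) If some real cyclic sequence of length $T$ has negative cost, then $U$ accepts $z$ and $T>|z|$.*

*In particular, given a rational $\theta$, it is undecidable whether*

$$c_\theta(x_1,x_2)+c_\theta(x_2,x_3)+\dots+c_\theta(x_T,x_1)\ge0$$

*for all $T$ and all real $x_1,\dots,x_T$.*

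*Proof.* We work with (7). At the end, a rational affine change of coordinate brings all points within distance 2 of a site into $[0,1]$. The idle gate gives $c_\theta(o,o)=0$.

For (a), take the run of Lemma 4. In the middle of each move $M$, insert the point $M+\sqrt{1/4-\varphi(u)^2}$. Some gate then vanishes at every step. So every step costs $0$ except the visit, which costs $-\varepsilon Q^2u^{12}\le-\varepsilon\kappa u^{12}$. Divide by the length.

For (b), suppose the conclusion fails. By Lemma 5, each visit $t$ with $u_t\ne0$ has a time $t'$ in its window with $u_t^{12}<10^{18}\delta_{t'}^2$. Choose these times periodically. Each time lies in at most three windows, so over one period

$$\sum_{t\text{ a visit}}u_t^{12}\ \le\ 3\cdot10^{18}\sum_t\delta_t^2 .$$

By (8) and (9), the cost is nonnegative. ∎

## 5 The dichotomy

From now on $c=c_\theta$ is the polynomial of Theorem 1. Let $S$ be an integer bound on $|c|$ for $x,y\in[0,1]$ and $\theta\in[0,\frac12]$. We first restate the theorem in terms of dual and primal solutions. Part (a) is the usual sub-action construction of ergodic optimization [9].

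**Lemma 6.** *Let $\theta=\theta_z$.*

*(a) If $U$ does not accept $z$, there is a continuous function $\lambda$ on $[0,1]$ such that $\hat c(x,y)=c(x,y)+\lambda(x)-\lambda(y)$ takes values in $[0,3S]$.*

*(b) If $U$ accepts $z$ within $\tau$ steps, there is a distribution $\mu$ on $[0,1]^2$ whose two marginals are the same distribution $\nu$, with $\langle c,\mu\rangle\le-2^{-O((\tau+|z|)^2)}$.*

*Proof.* For (a), let $\lambda(y)$ be the infimum of the costs of paths in $[0,1]$ that have at least one step and end at $y$. One more step closes any path into a cyclic sequence, so $\lambda\ge-S$ by Theorem 1(b). One-step paths give $\lambda\le S$. The function $\lambda$ is Lipschitz, being an infimum of uniformly Lipschitz functions. Extending a path gives $\lambda(y)\le\lambda(x)+c(x,y)$.

For (b), choose a uniformly random step $(x_t,x_{t+1})$ from one period of the sequence in Theorem 1(a). ∎

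### 5.1 The local relaxation

**Theorem 2.** *Fix the cliques. If their factor graph is a forest, (P-F) is always tight. Otherwise there is a one-parameter polynomial model on these cliques that tracks $U$ under (P-F). Its degree is bounded by an absolute constant.*

*Proof.* Take a cycle $i_1,\alpha_1,\dots,i_r,\alpha_r$ in the factor graph, with indices modulo $r$. Put $f_{\alpha_t}=c(x_{i_t},x_{i_{t+1}})$, and let all other potentials be zero.

For $|z|\ge r$, Theorem 1(b) gives $F\ge0$, and $F(o,\dots,o)=0$. This is (T1). Replacing $c$ by $\hat c\ge0$ does not change the objective of a feasible point, because the terms $\langle\lambda,\mu_{i_t}\rangle$ cancel. This gives (T2).

For (T3), give every variable the marginal $\nu$. In $\alpha_t$, let the pair $(x_{i_t},x_{i_{t+1}})$ have law $\mu$. Make all other variables in each clique independent. The objective is $r\langle c,\mu\rangle$. ∎

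### 5.2 Cluster relaxations

A cluster containing the whole cycle would make the last model tight. We now add variables that prevent this.

Let $e$ range over the ordered pairs $(1,2),(2,3),(3,1)$. Let $A$ be a possibly empty set of further variables $\xi_v$, called *switches*, and put $J=\{1,2,3\}\cup A$. Call $\mathcal C$ *critical for $J$* if each of $J\setminus\{1\}$, $J\setminus\{2\}$, $J\setminus\{3\}$ lies in a cluster, but $J$ does not. With $|\xi|=\sum_v\xi_v$, define

$$F_\theta=\sum_e\Big[(1-|\xi|)\,c(\mathbf x_e)+3S\sum_{v<v'}\xi_v\xi_{v'}\Big]. \tag{10}$$

After expansion, each term has at most three variables.

In the accepting case we will use a signed measure on $(x_1,x_2,x_3)$. Let $\mu_e$ be the law under which $\mathbf x_e\sim\mu$ and the third coordinate is $0$. Let $\nu_i$ be the law under which $x_i\sim\nu$ and the other two coordinates are $0$. Let $\nu_0$ be the unit mass at the origin. Put

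$$\rho=\nu_1+\nu_2+\nu_3,\qquad\omega=\sum_e\mu_e-\rho+\nu_0. \tag{11}$$

On each pair $e$ all terms but $\mu_e$ cancel, so $\omega|_e=\mu$. Also $\omega+\rho\ge0$.

**Lemma 7.** *The model (10) tracks $U$ under every $\mathcal C$ that is critical for $J$. The switches may range over $[0,1]$ or over $\{0,1\}$.*

*Proof.* For $0\le t\le3S$ we have

$$(1-|\xi|)\,t+3S\sum_{v<v'}\xi_v\xi_{v'}\ge0. \tag{12}$$

Indeed, the left side is affine in each $\xi_v$, so it suffices to check binary $\xi$. There (12) follows from $\binom{|\xi|}2\ge|\xi|-1$.

For $|z|\ge3$ we have $\sum_ec(\mathbf x_e)\in[0,3S]$, so (12) gives $F\ge0$. Equality holds at $\xi=0$, $\mathbf x=(o,o,o)$. This is (T1).

Suppose $U$ does not accept $z$. Replace $c$ by $\hat c$ in (10). The relaxed objective is unchanged, since each $\tilde{\mathbb E}\big[(1-|\xi|)\lambda(x_i)\big]$ is added once and subtracted once. Each bracket is now nonnegative by (12), and its variables lie in one cluster. This gives (T2).

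Suppose $U$ accepts $z$. Place $\omega$ at $\xi=0$, and place a copy of $\rho$ at each unit vector $\xi$. Set all variables outside $J$ to $0$. This defines a signed measure of total mass $1+3|A|$.

Integrating out any one variable of $J$ leaves a nonnegative measure. If the variable is some $x_i$, then $\omega$ becomes $\mu$. If it is a switch, then one copy of $\rho$ merges with $\omega$. Every cluster omits a variable of $J$, so the normalized cluster marginals are feasible for (P-$\mathcal C$). Since $F$ vanishes when $\xi$ is a unit vector, their objective is $3\langle c,\mu\rangle/(1+3|A|)$. This gives (T3). ∎

**Theorem 3.** *Fix a family of clusters $\mathcal C$. If it has a junction tree, (P-$\mathcal C$) is always tight. Otherwise there is a one-parameter polynomial model that tracks $U$ under (P-$\mathcal C$), so tightness is undecidable. Each of its terms has at most three variables, and its degree is bounded by an absolute constant.*

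*Proof.* Join two variables when they share a cluster. By Beeri, Fagin, Maier and Yannakakis [3], $\mathcal C$ has a junction tree if and only if this graph is chordal and each of its complete subgraphs lies in a cluster.

Suppose the graph has an induced cycle of length at least four. Put $c$ on each of its edges, oriented around the cycle. Every cluster meets the cycle in an edge, a vertex or the empty set. The proof of Theorem 2 applies, with the variables off the cycle set to $0$.

Otherwise, take a minimal complete set $J$ that lies in no cluster. Then $|J|\ge3$ and every proper subset of $J$ lies in a cluster. So $\mathcal C$ is critical for $J$, and Lemma 7 applies. ∎

Theorem 3 covers every Sherali–Adams level $2\le k<n$. It also covers the sparse moment hierarchy [14,22] with constraints $x_i(1-x_i)\ge0$, which converges to $\mathrm{OPT}(\text{P-}\mathcal C)$. Indeed, as in [14], a limit of its solutions gives a measure on each cluster, and these measures have equal moments on overlaps. Lasserre [14] proved convergence to $\min F$ under the running intersection property, which is equivalent to having a junction tree. For every other sparsity pattern, convergence to $\min F$ is undecidable.

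We record two consequences for the hierarchy of [7].

**Corollary 1.** *Consider (P-F) for the triangle $c_\theta(x_1,x_2)+c_\theta(x_2,x_3)+c_\theta(x_3,x_1)$, with rational $\theta$.*

*(a) No positive computable function of $\theta$ bounds all nonzero gaps $\min F-\mathrm{OPT}(\text{P-F})$ from below.*

*(b) For some $\theta$ the relaxation is tight, but no optimal dual solution consists of finitely many polynomial pieces, even with arbitrary real knots and coefficients.*

*Proof.* A bound as in (a) would let us decide tightness by approximating both values. For (b), fix $d$ and $K$. The existence of a dual solution of value $\min F$, with $K$ pieces of degree $d$, is a first-order statement about the reals and is therefore decidable. If every tight instance had such a solution for some $d$ and $K$, tightness would be r.e. This contradicts Lemma 1. ∎

## 6 Pairwise models

In vision the potentials are often pairwise on a given graph $G$, and clusters are added only to tighten the relaxation. Level $k$ is always tight if $G$ has treewidth less than $k$. We now prove a converse for piecewise polynomial potentials.

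It is convenient to let a variable range over a finite union $\Omega$ of rational closed intervals and points. This loses no generality. Interpolate the potentials linearly across the gaps, one variable at a time. Add the unary term $\Lambda\,\mathrm{dist}(\cdot,\Omega)$, where $\Lambda$ exceeds the sum of all Lipschitz constants, and rescale to $[0,1]$. Moving labels to nearest points of $\Omega$ preserves consistency and does not increase the objective. So neither $\min F$ nor any relaxed value changes.

We first give a pairwise version of (10). Let each $\xi_v$ range over $\{0\}\cup[2,3]\cup[4,5]\cup[6,7]$, and call it *on* if it is nonzero. For $t\in[0,1]$, let $\gamma(2i+t)\in[0,1]^3$ have $i$-th coordinate $t$ and other coordinates $0$. Let $\Lambda_0$ be an integer $\ell_1$-Lipschitz constant of $c$, uniform in $\theta$. If $m$ is the number of switches that are on, put

$$F_\theta=\sum_e\Big[c(\mathbf x_e)+\sum_{v\text{ on}}\Big(\Lambda_0\|\mathbf x_e-\gamma(\xi_v)_e\|_1-c\big(\gamma(\xi_v)_e\big)\Big)+S\binom m2\Big]. \tag{13}$$

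This is a sum of unary and pairwise terms.

**Lemma 8.** *The model (13) tracks $U$ under every $\mathcal C$ that is critical for $J$.*

*Proof.* If $m\ge1$, then $c(\mathbf x_e)$ plus one summand of the inner sum is nonnegative. The other $m-1$ summands are each at least $-S$, and $\binom m2\ge m-1$. So each bracket is at least $[m=0]\,c(\mathbf x_e)$. This gives (T1) as before.

If $U$ does not accept $z$, the bracket of $e=(i,j)$ is at least $[m=0]\,(\lambda(x_j)-\lambda(x_i))$. Applying $\tilde{\mathbb E}$ and summing gives (T2).

If $U$ accepts $z$, place $\omega$ at $\xi=0$. For each $v\in A$ and $i\in\{1,2,3\}$, add the following probability measure: draw $t\sim\nu$, set $\xi_v=2i+t$ and $\mathbf x=\gamma(\xi_v)$, and leave the other switches off. The function $F$ vanishes on the support of the added measures. Integrating out $\xi_v$ merges $\rho$ with $\omega$. So (T3) follows as in Lemma 7. ∎

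To move a model onto a sparse graph, we spread copies of its variables over the vertices. A *layout* in $G$ assigns to each variable $i$ a connected vertex set $V_i$ with a root $r_i\in V_i$. The vertices of $V_i$ *hold* $i$. We require that no vertex holds two non-binary variables. For each term of the model, we also require an edge whose endpoints together hold all variables of that term.

As $Y$ ranges over sets of at most $k$ vertices, let

$$\mathcal C^-=\big\{\{i:r_i\in Y\}\big\},\qquad\mathcal C^+=\big\{\{i:V_i\cap Y\ne\emptyset\}\big\}.$$

The following lemma is proved in Appendix A.

**Lemma 9.** *Let $k\ge3$. Suppose $F_\theta$ has a layout in $G$ and each of its terms has at most $k-1$ variables. Then there is a pairwise one-parameter model on $G$ with the same minimum, whose level-$k$ value lies between the values $\mathrm{OPT}(\text{P-}\mathcal C^-)$ and $\mathrm{OPT}(\text{P-}\mathcal C^+)$ of $F_\theta$.*

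**Theorem 4.** *Let $k\ge3$, and let $G$ have $K_{k+1}$ or the $5k\times5k$ grid as a minor. Then some pairwise piecewise polynomial model on $G$ tracks $U$ under level $k$ of the Sherali–Adams hierarchy.*

*Proof.* By Lemmas 7–9, it suffices to lay out (10) or (13) so that Lemma 9 applies and both $\mathcal C^-$ and $\mathcal C^+$ are critical for $J$.

For a $K_{k+1}$ minor, use (13) with $k-2$ switches, and let the $V_i$ be the branch sets. Both families then consist of the proper subsets of $J$.

Now consider a grid minor. We may assume $k\ge4$, since the grid has a $K_4$ minor. It suffices to give a layout in the grid itself. Each branch set can then hold the variables of its grid vertex, with all their roots at one vertex of the branch set.

Use (10) with $r=4(k-2)$ binary switches, split into $k-2$ consecutive groups of four. Take rows $0,\dots,r$ and columns $1,\dots,r+k+2$, which fit in the grid.

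- In rows $1,\dots,r$, columns $1,2,3,4$ hold $x_1,x_2,x_3,x_1$ respectively. The first four vertices of row $0$ hold $x_1$.
- Row $v\ge1$ holds $\xi_v$. So does column $4+v$, in rows $1,\dots,r$.
- In column $4+r+j$, the four vertices in the rows of group $j$ hold all four switches of that group. One of these vertices is their common root.

Root $x_1,x_2,x_3$ arbitrarily. Each variable is held by a connected set. The terms $c(\mathbf x_e)$ and $\xi_vc(\mathbf x_e)$ fit on horizontal edges, and $\xi_v\xi_{v'}$ fits at the vertex in row $v$ and column $4+v'$. So this is a layout.

The $k-2$ switch roots and the roots of any two $x_i$ form a set of $k$ vertices. Hence each $J\setminus\{i\}$, for $i=1,2,3$, lies in a cluster of $\mathcal C^-$.

A vertex holding some $x_i$ holds at most one switch, and any other vertex holds at most four. So $k$ vertices that hold $x_1,x_2,x_3$ hold at most $3+4(k-3)<r$ switches. Hence no cluster of $\mathcal C^+$ contains $J$. Every cluster of $\mathcal C^-$ lies in one of $\mathcal C^+$, so both families are critical. ∎

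**Corollary 2.** *Consider pairwise piecewise polynomial models on a fixed graph $G$.*

*(a) The triplet relaxation ($k=3$) is always tight if $G$ has treewidth at most two. For every other $G$, its tightness is undecidable.*

*(b) There is a polynomial $\pi$ such that, for every $k\ge3$, tightness at level $k$ is undecidable whenever $G$ has treewidth at least $\pi(k)$.*

*Proof.* A graph has treewidth at most two exactly when it has no $K_4$ minor. For (b), use the grid minor theorem [16] in its polynomial form [5]: treewidth at least a fixed polynomial in $N$ forces an $N\times N$ grid minor. ∎

## 7 Discussion

For continuous MRFs, junction trees were known to be the structures on which local consistency always succeeds. By Theorem 3 they are also the only structures on which its success can be decided. The obstruction comes from the relaxation itself: all our hard models have a fixed number of variables, so (F) can be solved exactly in polynomial time. Larger clusters do not remove the obstruction. On the $N\times N$ grid, level $N+1$ is always tight, while tightness is undecidable at every level from 2 to $N/5$.

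These results are consistent with the $O(1/(dK))$ bound of [7], and they do not affect approximation to modest accuracy. They do limit what can be added to that bound. No complete system of effectively checkable tightness certificates exists. Unless P = NP, no choice of basis, degree or adaptive knots computes the LP value in time polynomial in the input size and $\log(1/\epsilon)$, even on a triangle.

Theorem 1 can also be read without relaxations. The least mean cost of a cyclic sequence is the ground-state energy per site of a chain with one bounded real spin per site. It is also the value of an average-cost control problem with a scalar state. Whether this number is negative is undecidable, for a polynomial nearest-neighbour cost of bounded degree.

Three questions remain open. Our degree bound is a very large constant, and the least degree that works on a triangle is unknown. The squaring step is essential to our proof, so it does not cover piecewise linear potentials on a single cycle. Finally, for $k\ge4$ we do not know whether $\pi(k)=k$ suffices in Corollary 2.

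## A Proofs

**Proof of Lemma 5.** Write $u=u_t$, so that $0<|u|\le2$. Put $\eta=10^{-4}|u|^3$. Throughout the window, $\delta_{t'}\le\eta^2/2<\frac14$. So exactly one gate is active at each step. Sites are at least 10 apart, so each of these gates starts at the site where the previous one ends.

Between consecutive visits, the gates therefore describe the following, in order: the squaring move, the reading of a word of $\mathcal R$, some discards, the reset, and the writing of a word of $\mathcal W$ from its last digit to its first. When the sequence is near a state $q$, we call its offset from $q$ the register.

Consider a move that takes the register from $v$ to $v'$. Subtracting its two gates (6) gives $|\varphi(v)^2-\psi(v')^2|\le\eta^2$. The second gate gives $\psi(v')^2\le\frac14+\eta^2$. Hence

$$\big|\,|\varphi(v)|-|\psi(v')|\,\big|\le\eta,\qquad|\psi(v')|\le\tfrac12+\eta. \tag{14}$$

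*Before the visit.* After the reset, the register is within $\eta$ of $\theta_z$. By (14), writing $d$ takes $v$ to within $\eta/B$ of $(d\pm v)/B$. An error of at most $\eta$ thus becomes an error of at most $2\eta/B\le\eta$. By induction and (4), $u$ is within $\eta$ of a code $\bar u$ of some $(W,s)$, where $W$ ends in $q_0z\#$.

Let $a$, $\ell$ and $e_i$ belong to this code. Since $\eta\le|u|/2$, we have $|u|\le2|\bar u|\le4B^{-a}$. Therefore

$$\eta\le64\cdot10^{-4}B^{-3a}\le B^{-\ell}/100. \tag{15}$$

Also $|g'|\le1$ between $u$ and $\bar u$, so $|g(u)-g(\bar u)|\le\eta$.

*After the visit.* Let $d_1\cdots d_m\in\mathcal R$ be the word read. Let $v_0$ be the register after squaring, and $v_i$ the register after reading $d_i$. By (14), $v_0$ is within $2\eta$ of $\pm g(\bar u)$, and $v_{i-1}$ is within $\eta/B$ of $(d_i\pm v_i)/B$.

Put $m'=\min(m,\ell)$. Unrolling these relations gives signs $\epsilon_i\in\{-1,1\}$ with

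$$\Big|g(\bar u)-\sum_{i\le m'}\epsilon_id_iB^{-i}\Big|\le\big(\tfrac12+\eta\big)B^{-m'}+3\eta .$$

Combining this with (3) and (15),

$$\Big|\sum_{i\le m'}(e_i-\epsilon_id_i)B^{m'-i}\Big|\le\frac1{10}+\frac12+\frac4{100}<1 .$$

The sum is an integer, so it is zero. Each coefficient has absolute value at most $h^2+B/2<B$. A last nonzero coefficient would have to be divisible by $B$, so all of them vanish. Thus $d_i=|e_i|$ for $i\le m'$.

If $m\ge\ell$, then $d_\ell\ne0$ and $\ell\equiv3$ or $14$, by Lemma 3(a). The definition of $\mathcal R$ forbids this, so $m<\ell$. By Lemma 3(b), the columns extracted from $d_1\cdots d_m$ are some zero columns followed by a prefix of the overlay of $(W,s)$. Neither the overlay nor any word of $\mathcal H$ begins with $(0,0)$, so this prefix lies in $\mathcal H$.

By Lemma 2(b), $U$ accepts $z$ and $m\ge L+1>|z|$. The $m$ reading moves all occur between two consecutive visits, so $T\ge m>|z|$. ∎

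**Proof of Lemma 9.** The label of a vertex $v$ is a tuple with one copy $x_i^v$ of each variable $i$ that $v$ holds. At most one entry is non-binary, so the labels can be identified with a finite union of intervals and points.

Evaluate each term of $F_\theta$ on copies held by the endpoints of its edge. For each $i$, choose a spanning tree of $V_i$, and add $\Lambda|x_i^v-x_i^{v'}|$ for each tree edge $vv'$. Here $\Lambda$ is an integer exceeding the sum of the $\ell_1$-Lipschitz constants of all terms, uniformly in $\theta$. This defines the pairwise model.

Take a feasible point of (P-$\mathcal C^+$), and set every copy equal to its original variable. This gives a feasible point at level $k$ with the same objective, which proves the upper bound.

Conversely, take a feasible point at level $k$. The root copies give a feasible point of (P-$\mathcal C^-$). Let $\Delta_i$ be the sum of $\tilde{\mathbb E}|x_i^v-x_i^{v'}|$ over the tree edges of $V_i$. Apply the triangle inequality on the triples $\{r_i,v,v'\}$ along a tree path. This gives

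$$\tilde{\mathbb E}|x_i^v-x_i^{r_i}|\le\Delta_i\qquad(v\in V_i).$$

In each term, replace the copies by the root copies, one variable at a time. A replacement involves at most $k$ vertices, because the term has at most $k-1$ variables. Replacing variable $i$ therefore changes the expectation of the term by at most its Lipschitz constant times $\Delta_i$. The total change is at most $\Lambda\sum_i\Delta_i$, which is exactly the added penalty. So the root copies have no larger objective, which proves the lower bound.

The same two arguments, applied to single labelings, show that the minima agree. ∎

## References

1. Atserias, A., Kolaitis, P.G.: Structure and complexity of bag consistency. In: Principles of Database Systems (2021)
2. Bauermeister, H., Laude, E., Möllenhoff, T., Moeller, M., Cremers, D.: Lifting the convex conjugate in Lagrangian relaxations: A tractable approach for continuous Markov random fields. SIAM Journal on Imaging Sciences 15 (2022). arXiv:2107.06028
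3. Beeri, C., Fagin, R., Maier, D., Yannakakis, M.: On the desirability of acyclic database schemes. Journal of the ACM 30(3) (1983)
4. Blondel, V.D., Tsitsiklis, J.N.: The boundedness of all products of a pair of matrices is undecidable. Systems & Control Letters 41 (2000)
5. Chekuri, C., Chuzhoy, J.: Polynomial bounds for the grid-minor theorem. Journal of the ACM 63(5) (2016)
6. Dube, S.: Undecidable problems in fractal geometry. Complex Systems 7 (1993)
7. Fix, A., Agarwal, S.: Duality and the continuous graphical model. In: European Conference on Computer Vision (2014)
8. Hartmanis, J.: Context-free languages and Turing machine computations. In: Proceedings of Symposia in Applied Mathematics, vol. 19 (1967)
9. Jenkinson, O.: Ergodic optimization in dynamical systems. Ergodic Theory and Dynamical Systems 39 (2019)
10. Jones, J.P., Matiyasevich, Y.V.: Register machine proof of the theorem on exponential Diophantine representation of enumerable sets. Journal of Symbolic Logic 49 (1984)
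11. Kiefer, S.: On computing the total variation distance of hidden Markov models. In: ICALP (2018). arXiv:1804.06170
12. Koiran, P., Cosnard, M., Garzon, M.: Computability with low-dimensional dynamical systems. Theoretical Computer Science 132 (1994)
13. Kurganskyy, O., Potapov, I., Sancho-Caparrini, F.: Reachability problems in low-dimensional iterative maps. International Journal of Foundations of Computer Science 19 (2008)
14. Lasserre, J.B.: Convergent SDP-relaxations in polynomial optimization with sparsity. SIAM Journal on Optimization 17 (2006)
15. Průša, D., Werner, T.: Universality of the local marginal polytope. In: IEEE Conference on Computer Vision and Pattern Recognition, pp. 1738–1743 (2013)
16. Robertson, N., Seymour, P.D.: Graph minors V: Excluding a planar graph. Journal of Combinatorial Theory B 41 (1986)
17. Ruozzi, N.: Exactness of approximate MAP inference in continuous MRFs. In: Advances in Neural Information Processing Systems (2015)
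18. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM Journal on Discrete Mathematics 3 (1990)
19. Sontag, D., Meltzer, T., Globerson, A., Jaakkola, T., Weiss, Y.: Tightening LP relaxations for MAP using message passing. In: Uncertainty in Artificial Intelligence (2008)
20. Vorob'ev, N.N.: Consistent families of measures and their extensions. Theory of Probability and Its Applications 7 (1962)
21. Wainwright, M.J., Jordan, M.I.: Graphical models, exponential families, and variational inference. Foundations and Trends in Machine Learning 1 (2008)
22. Waki, H., Kim, S., Kojima, M., Muramatsu, M.: Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. SIAM Journal on Optimization 17 (2006)
23. Wald, Y., Globerson, A.: Tightness results for local consistency relaxations in continuous MRFs. In: Uncertainty in Artificial Intelligence (2014)
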